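# Continuous Switching Without Scenarios — With a Polynomial Algorithm for Planar Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous switching redirects power flows by reducing the admittances of transmission lines. This paper treats it as a here-and-now decision and computes one setting that serves all load scenarios.

For every planar network with $m$ lines and arbitrary ratings, a deterministic polynomial time algorithm finds a setting with the following property in the DC model: for all injections simultaneously, the largest relative line loading is within a factor $O(\log^6 m)$ of that of the best possible flow. A logarithmic loss is unavoidable. Settings of this quality were recently shown to exist, and the contribution here is to find them efficiently. For networks of treewidth $\tau$, planar or not, a simpler algorithm achieves $O(\sqrt\tau\log^2m)$.

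The second part of the paper bounds the number of lines to be modified and derives distribution-free guarantees for the stochastic switching problem. The guarantees concern thermal limits only. They extend to AC currents if all lines have the same $R/X$-ratio, and to the lossless nonlinear equations if the angles are small.

**Keywords:** Stochastic optimization, transmission switching, electrical flows, oblivious routing, planar graphs

**Classification:** 90C15, 90C35, 05C10, 68W25

## 1 Introduction

Power follows Kirchhoff's laws, and so it may overload one line while others are idle. Villumsen and Philpott [18] formulate the investment in switches as a two-stage stochastic program. Pichler and Tomasgard [14] relax the switches by letting the admittance of a line slide between zero and its nominal value. They approximate the loads by a few scenarios and bound the error by a Wasserstein distance. In their case study this distance hardly decreases as scenarios are added. They also observe that the effect of switching a line depends on its place in the network and very little on the scenario.

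This observation suggests that scenarios might be dispensed with. Consider the problem

$$\min_{y\in(0,1]^E}\ \mathcal R\Big(\operatorname{cong}\big(K_y\,p(\xi)\big)\Big),\tag{1}$$

where $y_e$ multiplies the admittance of line $e$, $p(\xi)$ is the random injection, $K_yp$ is the resulting flow, cong is the largest ratio of flow to rating, and $\mathcal R$ is a risk functional. We compare (1) with an operator who sees the scenario first and then chooses any flow at all. No switching policy does better than this operator, and scenario-dependent control of all admittances can realize every acyclic flow (cf. Haag et al. [9]).

Can a single setting $y$, close to this benchmark in every scenario, be computed efficiently?

Optimal admittance control is NP-hard even for one scenario (Lehmann et al. [11]), and numerical methods for finitely many scenarios are known (cf. Frolov et al. [6]). Guarantees for all scenarios come from the theory of oblivious routing:

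(i) Räcke [15] achieves the factor $O(\log m)$ by mixing many tree routings. This order is optimal even on planar grids [3, 13].

(ii) Uniform admittances work on expanders [5, 10] and on edge-transitive graphs [16]. They lose a factor of order $\sqrt m$ on some planar networks (Proposition 14 below).

(iii) Goranci et al. [7] compute a mixture of $O(\sqrt m)$ electrical flows with factor $O(\log^2m)$, and ask whether one electrical flow suffices. Goranci, Henzinger, Räcke and Sricharan [8] recently proved that every network has admittances with factor $O(\log m)$.

A fixed setting produces one electrical flow, so it does not implement the mixtures in (i) and (iii). The theorem in [8] is stated as an existence result. We know of no earlier polynomial time construction with a polylogarithmic factor for planar networks.

This paper gives such a construction. The algorithm repeatedly halves the admittance of a line that some scenario can overload. The difficulty is termination: relieving one line overloads others, and the critical scenario changes from step to step. For one fixed demand, Christiano et al. [4] measure the progress of a similar procedure by an effective resistance. We construct a fixed family of effective resistances which registers every step, whatever scenario caused it. The family lives on shortest path separators of the dual graph, and the algorithm reinforces these separators as it proceeds.

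**Outline of the paper.** Section 2 turns the guarantee for all scenarios into a statement about the length of electrical flows in the dual graph. Section 3 makes these flows short. Section 4 contains the central result, Theorem 12, and its counterpart for small treewidth. Section 5 returns to the stochastic problem and to the AC equations, and Section 6 states what remains open.

## 2 Kirchhoff flows, and the overload ratio

This section shows that the performance of a setting over all scenarios can be read off a single matrix. It also collects two facts about this matrix.

### 2.1 The overload ratio

Let $(V,E)$ be a connected graph with $m\ge1$ arbitrarily oriented edges. Parallel edges are allowed. For an edge $e$ from $s$ to $t$ put $\nabla\varphi(e):=\varphi(s)-\varphi(t)$. A vector $x\in\mathbb R^E$ is a *flow for the injection* $p$ if $\nabla^\top x=p$.

Given conductances $c_e>0$, let $\Delta:=\nabla^\top\operatorname{diag}(c)\nabla$, with pseudoinverse $\Delta^+$. The Kirchhoff flow of $p$ is $c\,\nabla\Delta^+p$. The potential and the flow of a unit current across $e$ are
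$$\varphi_e:=\Delta^+(\delta_s-\delta_t)\quad\text{and}\quad i_e:=c\,\nabla\varphi_e .$$
The *transfer matrix* $A:=\operatorname{diag}(c)\nabla\Delta^+\nabla^\top$ maps every flow to the Kirchhoff flow of the same injection. Its columns are the flows $i_e$, and by symmetry of $\Delta^+$,
$$A_{ef}=c_e\nabla\varphi_f(e)=c_e\nabla\varphi_e(f).$$

A power network has nominal admittances $b_e>0$ and ratings $u_e>0$. All input data are rational. In the DC model, the setting $y$ produces the Kirchhoff flow $K_yp$ for the conductances $c_e=y_eb_e$.

**Definition 1** (Overload ratio). Let $\operatorname{cong}(x):=\max_e|x_e|/u_e$ and $\operatorname{opt}(p):=\min\{\operatorname{cong}(x):\nabla^\top x=p\}$. The overload ratio of $y$ is
$$\rho(y):=\sup_{p}\frac{\operatorname{cong}(K_yp)}{\operatorname{opt}(p)},$$
where $p$ ranges over all nonzero injections with sum zero.

The following formula is well known (cf. Kelner and Maymounkov [10]).

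**Lemma 2.** *It holds that $\rho(y)=\max_e\frac1{u_e}\sum_f|A_{ef}|\,u_f$.*

*Proof.* If $x$ is an optimal flow for $p$, then $|(K_yp)_e|=|(Ax)_e|\le\operatorname{opt}(p)\sum_f|A_{ef}|u_f$. For the converse, take the injection of the flow $x_f:=u_f\operatorname{sign}A_{ef}$. □

The same estimate applies to the sum of the absolute flows of several commodities. Hence $\rho(y)$ also bounds the competitive ratio of $K_y$ as an oblivious routing.

### 2.2 Changing a single edge

Denote the effective resistance by $R(v,v'):=(\delta_v-\delta_{v'})^\top\Delta^+(\delta_v-\delta_{v'})$, and by $R_e$ its value for the endpoints of $e$. It does not increase when conductances increase.

**Lemma 3.** *The oscillation $\max\varphi_e-\min\varphi_e$ and the energy $\sum_fc_f\nabla\varphi_e(f)^2$ both equal $R_e$, and $R_e\le1/c_e$. Replacing $c_e$ by $c_e+\delta>0$ replaces $\Delta^+$ by*
$$\Delta^+-\frac{\delta}{1+\delta R_e}\,\varphi_e\varphi_e^\top.\tag{2}$$

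*Proof.* These are the maximum principle, Rayleigh's monotonicity law and the Sherman–Morrison formula. □

### 2.3 Planar duality

Identify the edges of a plane network with those of its dual graph.

**Lemma 4.** *Give the dual edges the conductances $1/(y_eb_e)$, and let $i_e^*$ be the unit current across $e$ in the dual graph, with $i_e^*=0$ if $e$ is a loop there. Then*
$$\rho(y)\le1+\max_e\frac1{u_e}\sum_fu_f\,|i_e^*(f)|.$$

*Proof.* Put $c=yb$. Let $\mathcal C$ be the space of circulations and $\mathcal D=\mathcal C^\perp$ the space of gradients. The matrix $A$ projects onto $c\mathcal D$ along $\mathcal C$. Hence $A^\top$ projects onto $\mathcal D$ along $c^{-1}\mathcal C$, and $I-A^\top$ projects onto $c^{-1}\mathcal C$ along $\mathcal D$.

With the dual orientation, $\mathcal C$ consists of the gradients and $\mathcal D$ of the circulations of the dual graph. So $I-A^\top$ is the dual transfer matrix, that is, $A_{ef}=\delta_{ef}-i^*_e(f)$. Lemma 2 gives the assertion. □

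In the dual graph the ratings act as *lengths*. This metric does not depend on $y$, so a decomposition can be built once and used throughout the algorithm.

## 3 Short electrical flows

In this section $(V,E)$ is a connected graph without loops, with fixed lengths $d_e>0$ and initial conductances $c^0_e>0$. We increase conductances until
$$\lambda_e:=\sum_fd_f\,|i_e(f)|$$
is at most a polylogarithmic multiple of $d_e$ for every edge.

Call $\mu_e:=c_ed_e^2$ the *mass* of $e$, and write $\mu(W):=\sum_{e\in W}\mu_e$. With $\mu^0$ the initial masses, define
$$M:=\mu^0(E),\qquad\kappa:=\frac{2M}{\min_e\mu^0_e},\qquad\ell:=\lceil\log_2\kappa\rceil.\tag{3}$$
Note that $\kappa\ge2m$. The symbols $C,C_1,C_2$ denote absolute constants.

### 3.1 Shortest path decompositions

The following notion is taken from Abraham et al. [1].

**Definition 5.** A *shortest path decomposition* is a family $\mathcal H$ of connected induced subgraphs, obtained as follows. The whole graph belongs to $\mathcal H$. In each $H\in\mathcal H$ a path $S_H$ is chosen which is a shortest path within $H$, possibly a single vertex. The components of $H-V(S_H)$ belong to $\mathcal H$. The *depth* $D$ is the largest number of members containing a common vertex.

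**Lemma 6.** *A planar graph with $n$ vertices has a shortest path decomposition of depth at most $3(\log_2n+1)$, which can be found in polynomial time.*

*Proof.* We use the following separator theorem (Thorup [17], based on Lipton and Tarjan [12]). Given a rooted spanning tree of a planar graph, one can find in polynomial time three paths of the tree, starting at the root, whose removal leaves components with at most half of the vertices.

Apply it to a shortest path tree and remove the three paths one after the other. What remains of a path at its turn is empty or a subpath, hence a shortest path in its component. Three levels thus halve the number of vertices, and we recurse. □

### 3.2 Windows and groups

Fix a decomposition of depth $D$, and let $\operatorname{dist}_H$ be the distance within $H$.

A *scale* is a number $r=2^j$ with $j\in\mathbb Z$. An edge $f$ is an *$r$-edge* if $r/(4m)\le d_f\le r$. Each edge is an $r$-edge for at most $\log_2(8m)\le3\ell$ scales.

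Parametrize $S_H$ by arc length. An *$r$-window* of $S_H$ is a nonempty set consisting of all vertices with parameter in an interval $[kr,(k+1)r)$, $k\in\mathbb Z$. As $S_H$ is a shortest path, the vertices of $S_H$ within distance $r$ of a given $v\in H$ have parameters in an interval of length $2r$. Therefore
$$\text{at most three $r$-windows $J$ of $S_H$ satisfy }\operatorname{dist}_H(v,J)\le r.\tag{4}$$

A *group* is a triple $g=(H,r,J)$, where $J$ is an $r$-window of $S_H$. We write $r_g:=r$ and attach two objects to $g$:

(i) the set $E_g$ of all $r$-edges having an endpoint $v\in H$ with $\operatorname{dist}_H(v,J)\le r$;

(ii) a tree $T_g$ of total length at most $4Dr$ which contains, for every member $H'\supseteq H$ of $\mathcal H$, all vertices $v\in S_{H'}$ with $\operatorname{dist}_{H'}(v,J)\le r$.

To construct $T_g$, note that $J$ has diameter less than $r$ in $H$. For each of the at most $D$ members $H'$, the vertices in question thus lie on a subpath of $S_{H'}$ of length at most $3r$. If there are any, join this subpath to $J$ by a path of length at most $r$. For $H'=H$ the subpath contains $J$. So the union is connected, and $T_g$ is a spanning tree of it.

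By (4), an edge lies in $E_g$ for at most $6D$ groups of each scale. Consequently only polynomially many groups have $E_g\ne\emptyset$, and
$$\sum_g\mu(E_g)\le18D\ell\,\mu(E).\tag{8}$$

**Lemma 7.** *For any two vertices $s,t$ and any scale $r$ there is a set $\mathcal G$ of at most $6D$ groups of scale $r$ with the following property. Every path from $s$ to $t$ of length at most $r$ splits into segments, each assigned to some $g\in\mathcal G$, such that both ends of the segment lie in $T_g$ and all its $r$-edges lie in $E_g$.*

*Proof.* Let $\mathcal G$ consist of the groups $(H,r,J)$ such that $v\in H$ and $\operatorname{dist}_H(v,J)\le r$ for $v=s$ or for $v=t$. By (4), $|\mathcal G|\le6D$.

Let $\gamma$ be such a path, and $H_0$ the smallest member of $\mathcal H$ containing it. Then $\gamma$ meets $S_{H_0}$. Let $v_0$ be its first and $v_0'$ its last vertex on $S_{H_0}$. Assign the segment from $v_0$ to $v_0'$ to $(H_0,r,J)$, where $J\ni v_0$. This group belongs to $\mathcal G$ and has the required properties, because $\gamma$ lies in $H_0$ and has length at most $r$.

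Suppose that $v_k\ne s$ has been constructed, that the part of $\gamma$ from $s$ to $v_k$ lies in $H_k$, and that it meets $S_{H_k}$ only in $v_k$. Let $\gamma'$ be this part without $v_k$, and $H_{k+1}\subsetneq H_k$ the smallest member containing $\gamma'$. Let $v_{k+1}$ be the first vertex of $\gamma'$ on $S_{H_{k+1}}$. Assign the segment from $v_{k+1}$ to $v_k$ to $g=(H_{k+1},r,J)$, where $J\ni v_{k+1}$.

As $\gamma'$ lies in $H_{k+1}$, we have $g\in\mathcal G$, and every edge of the segment has an endpoint within distance $r$ of $J$ in $H_{k+1}$. Moreover $v_k\in S_{H_k}$ and $\operatorname{dist}_{H_k}(v_k,J)\le r$, so $v_k\in T_g$.

The construction ends at $s$. The part of $\gamma$ from $v_0'$ to $t$ is treated in the same way, starting from $t$. □

### 3.3 The length of a unit current

The next lemma is the key estimate. It bounds the length of a current by the oscillations of its potential on the fixed trees $T_g$. Write $\operatorname{osc}_g\varphi$ for the oscillation of $\varphi$ on the vertices of $T_g$.

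**Lemma 8.** *Let $c\ge c^0$ and $\mu(E)\le2M$. Then every edge $e$ satisfies*
$$\big(\lambda_e-2d_e\big)_+^2\le C_1D^3\ell\sum_ga_g^2,\qquad\text{where }a_g:=\frac{\mu(E_g)}{r_g}\operatorname{osc}_g\varphi_e .$$

*Proof.* The current $i_e$ runs from higher to lower potential, so it is acyclic. It decomposes into paths $\gamma$ between the endpoints of $e$, along which $\varphi_e$ decreases. Their weights $\pi_\gamma$ sum to one and satisfy $\sum_{\gamma\ni f}\pi_\gamma=|i_e(f)|$. With $|\gamma|$ the length of $\gamma$, we have $\lambda_e=\sum_\gamma\pi_\gamma|\gamma|$.

*One scale.* Consider the paths with $r/2<|\gamma|\le r$. Let $\lambda^r$ be their contribution to $\lambda_e$ and $F$ their total weight, so that $F\le2\lambda^r/r$. A path has at most $m$ edges, hence its $r$-edges make up at least half of its length.

Split these paths according to Lemma 7. Let $x_g(f)$ be the total weight of the paths in which $f$ belongs to a segment assigned to $g$. Then
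$$\lambda^r\le2\sum_{g\in\mathcal G}\sum_{f\in E_g}d_f\,x_g(f).$$

Along one path, the segments assigned to $g$ cover non-overlapping ranges of $\varphi_e$, and their ends lie in $T_g$. Their total potential drop is therefore at most $\operatorname{osc}_g\varphi_e$. Since $x_g(f)\le c_f|\nabla\varphi_e(f)|$, it follows that
$$\sum_f\frac{x_g(f)^2}{c_f}\le\sum_fx_g(f)\,|\nabla\varphi_e(f)|\le F\operatorname{osc}_g\varphi_e .$$
The Cauchy–Schwarz inequality now gives
$$\sum_{f\in E_g}d_fx_g(f)\le\big(\mu(E_g)\,F\operatorname{osc}_g\varphi_e\big)^{1/2}\le(2\lambda^ra_g)^{1/2}.$$
Hence $\lambda^r\le8\big(\sum_{g\in\mathcal G}a_g^{1/2}\big)^2$. By Hölder's inequality,
$$(\lambda^r)^2\le64\,(6D)^3\sum_{g:\,r_g=r}a_g^2.\tag{6}$$

*All scales.* The paths of length at most $d_e$ contribute at most $d_e$.

Put $\theta:=m^2\kappa\,d_e$. The longest edge $f$ of a path with $|\gamma|>\theta$ has $d_f\ge|\gamma|/m>\theta/m$. By Lemma 3, $|i_e(f)|\le c_f/c_e=(\mu_f/\mu_e)(d_e/d_f)^2$. As $\mu(E)\le\kappa\mu_e$, these paths contribute at most
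$$m\sum_{f:\,d_f>\theta/m}d_f|i_e(f)|\le\frac{m^2d_e^2}{\theta}\cdot\frac{\mu(E)}{\mu_e}\le d_e .$$

The remaining paths belong to at most $\log_2(4m^2\kappa)\le3\ell$ scales. The assertion follows from (6) and the Cauchy–Schwarz inequality over these scales. □

### 3.4 The algorithm

Lemma 8 is useful only if the trees $T_g$ conduct well. We call $c$ *reinforced* if
$$\mu_f\ge\varepsilon\,\mu(E_g)\,\frac{d_f}{r_g}\qquad\text{for all groups $g$ and all edges $f$ of $T_g$},\tag{7}$$
where $\varepsilon:=\eta/(576D^2\ell)$ and $\eta\in(0,1]$ is a given budget.

---

**Algorithm 1** Doubling of conductances, with threshold $\Lambda$

(i) **Initialization.** Construct the groups with $E_g\neq\emptyset$ and their trees. Set $c:=c^0$.

(ii) **Reinforcement.** While some edge $f$ violates (7), double $c_f$.

(iii) **Correction.** If some edge $e$ has $\lambda_e>\Lambda d_e$, double $c_e$ and return to (ii). Otherwise stop.

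---

**Theorem 9** (Short flows). *Let $\Lambda\ge C\,D^{7/2}\ell^{5/2}/\eta$. Then Algorithm 1 stops after at most $m\ell$ doublings and runs in polynomial time. Its output satisfies*
$$\lambda_e\le\Lambda d_e\ \text{ for all }e,\qquad\text{and}\qquad\mu(E)\le(1+\eta)M.$$

*Proof.* We show by induction that $\mu(E)\le(1+\eta)M$ after every doubling. Consider the $k$-th doubling, assume the bound before it, and let $\bar\mu$ be the masses just before it. They dominate all earlier masses, and the overlap bound of Section 3.2 gives
$$\sum_g\bar\mu(E_g)\le36D\ell M.\tag{8}$$
We estimate the mass added by the first $k$ doublings. A doubling of $c_f$ adds the current value of $\mu_f$.

*Reinforcements.* The amounts added to a fixed edge $f$ at least double from one reinforcement to the next. Their sum is thus at most twice the last amount, which is less than $\varepsilon\bar\mu(E_g)d_f/r_g$ for some $g$ with $f\in T_g$. Since $T_g$ has length at most $4Dr_g$, all reinforcements together add at most
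$$2\varepsilon\sum_g\sum_{f\in T_g}\bar\mu(E_g)\frac{d_f}{r_g}\le8\varepsilon D\cdot36D\ell M=\frac{\eta M}2 .$$

*Corrections.* Lemma 17 in the Appendix provides, for each group, a fixed list $\mathcal P_g$ of pairs of vertices of $T_g$ such that for every function $\varphi$,
$$(\operatorname{osc}_g\varphi)^2\le8\ell\sum_{(v,v')\in\mathcal P_g}\big(\varphi(v)-\varphi(v')\big)^2,\qquad\sum_{(v,v')\in\mathcal P_g}\operatorname{dist}_{T_g}(v,v')\le16D\ell\,r_g .$$
Define
$$\Phi_g:=\sum_{(v,v')\in\mathcal P_g}R(v,v').$$
This quantity is nonnegative and never increases during the algorithm.

Condition (7) holds just before each correction. It says that $1/c_f\le d_fr_g/(\varepsilon\mu(E_g))$ on $T_g$. An effective resistance is at most the resistance of a connecting path, so at these moments
$$\Phi_g\le\frac{16D\ell\,r_g^2}{\varepsilon\,\mu(E_g)}\qquad(E_g\ne\emptyset).\tag{9}$$

Consider a correction of the edge $e$, and let $\delta\Phi_g$ be the amount by which it decreases $\Phi_g$. Apply (2) with $\delta=c_e$ and use $c_eR_e\le1$. This gives
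$$\delta\Phi_g\ge\frac{c_e}2\sum_{(v,v')\in\mathcal P_g}\big(\varphi_e(v)-\varphi_e(v')\big)^2\ge\frac{c_e}{16\ell}(\operatorname{osc}_g\varphi_e)^2 .$$
We may assume $\Lambda\ge4$, so that $\lambda_e-2d_e>\Lambda d_e/2$. By Lemma 8, the mass added by this correction satisfies
$$\mu_e=c_ed_e^2\le\frac{64C_1D^3\ell^2}{\Lambda^2}\sum_g\frac{\mu(E_g)^2}{r_g^2}\,\delta\Phi_g.\tag{10}$$

Now fix $g$ with $E_g\ne\emptyset$. For $j\ge0$, collect the corrections before which
$$2^{-j-1}\bar\mu(E_g)<\mu(E_g)\le2^{-j}\bar\mu(E_g).$$
Their decrements $\delta\Phi_g$ sum to at most the value of $\Phi_g$ before the first of them, and this value obeys (9). Consequently
$$\sum_{\text{corrections}}\frac{\mu(E_g)^2}{r_g^2}\,\delta\Phi_g\le\sum_{j\ge0}\frac{32D\ell}{\varepsilon}\,2^{-j}\bar\mu(E_g)=\frac{64D\ell}{\varepsilon}\,\bar\mu(E_g).$$
Together with (8) and (10), all corrections add at most
$$\frac{64C_1D^3\ell^2}{\Lambda^2}\cdot\frac{64D\ell}{\varepsilon}\cdot36D\ell M=\frac{C_2D^7\ell^5}{\eta\Lambda^2}\,M.$$
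This is at most $\eta M/2$ if $C^2\ge2C_2$, which completes the induction.

No mass ever exceeds $2M$, so by (3) each edge is doubled at most $\ell$ times. Each step requires checking (7) and inverting one Laplacian, whose conductances are the initial ones times powers of two. This takes polynomial time in exact rational arithmetic. When the algorithm stops, $\lambda_e\le\Lambda d_e$ holds for all $e$. □

*Remark 10* (Wasserstein distance). Let $P$ and $\tilde P$ be probability measures on $V$. Their Wasserstein distance of order 1 for the graph metric is the minimum of $\sum_ed_e|x_e|$ over all flows $x$ for $P-\tilde P$. Under the conductances of Theorem 9,
$$\sum_fd_f|(Ax)_f|\le\sum_e|x_e|\lambda_e\le\Lambda\sum_ed_e|x_e| .$$
One linear system thus approximates this distance within the factor $\Lambda$, for all $P$ and $\tilde P$.

*Remark 11.* Theorem 9 does not use planarity. Graphs excluding a fixed minor have decompositions of depth $O(\log m)$ [1, 2], so Remark 10 applies to them with $\Lambda=O(\ell^6/\eta)$. Planarity is needed for the passage to the overload ratio in Lemma 4.

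## 4 Continuous switching for all scenarios

We return to the power network. The mass of a line is now
$$\mu_e:=\frac{u_e^2}{y_eb_e},$$
the reactive power absorbed by a lossless line at its rated current. The numbers $M$, $\kappa$ and $\ell$ are defined by (3) for $y\equiv1$. For identical lines $\kappa=2m$.

### 4.1 Planar networks

The following theorem is the main result of the paper.

**Theorem 12** (Continuous switching in planar networks). *Consider a connected planar network with $m\ge2$ lines, arbitrary ratings and arbitrary nominal admittances.*

*(i) For every $\eta\in(0,1]$, a deterministic polynomial time algorithm finds a setting $y\in\{1,\frac12,\frac14,\dots\}^E$ with*
$$\rho(y)=O(\ell^6/\eta)\qquad\text{and}\qquad\mu(E)\le(1+\eta)M.$$
*If the lines are identical, then at most $\eta m$ of them are modified.*

*(ii) Without a bound on the mass, a deterministic polynomial time algorithm finds $y\in(0,1]^E$ with*
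$$\rho(y)=O(\log^6m).$$

*Proof.* Embed the network in the plane, form the dual graph and delete its loops. If no edge remains, then $\rho(y)=1$ for $y\equiv1$ by Lemma 4.

Otherwise put $d:=u$ and $c^0:=1/b$. The masses of Section 3 then agree with the present ones, and deleting loops increases neither $M$ nor $\ell$. The dual graph has at most $m+1$ vertices, so Lemma 6 gives a decomposition with $D\le6\ell$.

Apply Theorem 9 with $\Lambda=O(\ell^6/\eta)$. Doubling a dual conductance means halving $y_e$, and Lemma 4 yields $\rho(y)\le1+\Lambda$. Every modified line gains at least its initial mass, which bounds the number of modified lines. This proves (i).

For (ii), first multiply $b_e$ by $\mu_e^0/\max_f\mu^0_f\le1$. All masses are then equal and $\kappa=2m$. Now apply (i) with $\eta=1$. □

### 4.2 Networks of small treewidth

Transmission lines may cross. If the network has small treewidth, the correction step alone suffices: start with $y\equiv1$ and, while some line has $\sum_f|A_{ef}|u_f>\Lambda u_e$, halve $y_e$. The tree decomposition enters only the analysis.

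**Theorem 13.** *Let the network have treewidth at most $\tau$, let $\eta\in(0,1]$, and let $\Lambda\ge C\ell^2\sqrt{\tau/\eta}$. Then the procedure stops after at most $m\ell$ steps with $\rho(y)\le\Lambda$ and $\mu(E)\le(1+\eta)M$.*

As in Theorem 12 (ii), equalizing the masses first gives $\rho(y)=O(\sqrt\tau\log^2m)$.

*Proof.* Fix a tree decomposition with bags of at most $\tau+1$ buses, and assign each line to a bag containing its endpoints.

Given $W\subseteq E$ with $|W|\ge2$, choose a bag such that each branch of the tree at this bag carries at most half of $W$. These branches, and the single lines assigned to the bag itself, can be distributed into two parts with at most $2|W|/3$ lines each. The two parts share only buses of the chosen bag.

Splitting recursively from $E$ gives a binary hierarchy of depth $h=O(\ell)$. Let $\partial W$ be the set of buses incident with both $W$ and $E\setminus W$. Every member $W\neq E$ of the hierarchy has $1\le|\partial W|\le(\tau+1)h$. Each line lies in at most $h$ such members, and $E\setminus\{e\}$ is a union of at most $h$ of them.

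Put $\mathcal E_W(\varphi):=\sum_{f\in W}c_f\nabla\varphi(f)^2$. We have $A_{ee}\le1$, and the Cauchy–Schwarz inequality gives
$$\sum_{f\in W}|A_{ef}|u_f\le c_e\big(\mu(W)\,\mathcal E_W(\varphi_e)\big)^{1/2}.$$
A line $e$ that is about to be halved therefore satisfies
$$(\Lambda-1)^2\mu_e\le h\sum_{W\not\ni e}\mu(W)\,c_e\,\mathcal E_W(\varphi_e).\tag{11}$$

Fix $o\in\partial W$, and let $G_W$ be the positive definite matrix with entries $(\delta_v-\delta_o)^\top\Delta^+(\delta_{v'}-\delta_o)$ for $v,v'\in\partial W\setminus\{o\}$. An empty matrix has determinant one. Let $w$ be the vector with entries $\varphi_e(v)-\varphi_e(o)$.

By the Schur complement formula, $w^\top G_W^{-1}w$ is the least total energy of a function that agrees with $\varphi_e$ on $\partial W$. For $e\notin W$, the potential $\varphi_e$ is harmonic at the buses of $W$ outside $\partial W$, so it minimizes $\mathcal E_W$ among these functions. With Lemma 3,
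$$c_e\,\mathcal E_W(\varphi_e)\le c_e\,w^\top G_W^{-1}w\le c_eR_e\le1 .$$
By (2), halving $c_e$ adds at least $\frac{c_e}2ww^\top$ to $G_W$. Since $\ln(1+x/2)\ge x/3$ on $[0,1]$, it increases $\ln\det G_W$ by at least $c_e\mathcal E_W(\varphi_e)/3$. No step decreases $\det G_W$.

Suppose that $\mu(E)\le(1+\eta)M$ before the $k$-th step. After this step no conductance has fallen by more than the factor $2\kappa$. So $\ln\det G_W$ has increased by at most $|\partial W|\ln(2\kappa)$ in total. Summing (11), the first $k$ steps add a mass of at most
$$\frac{3h\cdot2hM\cdot(\tau+1)h\,\ln(2\kappa)}{(\Lambda-1)^2}\le\eta M,$$
provided that $C$ is large enough. The bound on the mass follows by induction, and the bound on the number of steps follows as in Theorem 9. Lemma 2 gives $\rho(y)\le\Lambda$ at termination. □

### 4.3 The number of devices

For identical lines and bounded treewidth, Theorem 13 achieves the ratio $O(\sqrt{m/k}\,\log^2m)$ with at most $k$ modified lines, where $1\le k\le m$. A standard example shows that this is optimal up to the logarithmic factor.

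**Proposition 14.** *For all integers $k\ge0$ and $q\ge1$ there is a planar network of treewidth at most 2 with $m=(k+1)(q^2+1)$ identical lines such that every setting with at most $k$ modified lines has*
$$\rho(y)\ge\tfrac12\sqrt{m/(k+1)}.$$

*Proof.* Join two buses $s$ and $t$ by one line and by $q$ disjoint paths of $q$ lines each, all of rating one. Glue $k+1$ copies together at $s$. One copy contains no modified line. In this copy, $q+1$ units can be sent from $s$ to $t$ with congestion one. The Kirchhoff flow puts half of them on the direct line, and $q+1\ge\sqrt{q^2+1}$. □

## 5 Implications for the stochastic switching problem

The settings of Section 4 are computed without any information on the loads. This section states what they guarantee for stochastic programs and for the AC equations.

### 5.1 Risk functionals and dispatch

Let a dispatch $z\in Z(\xi)$ have cost $q(\xi,z)$ and injection $p(\xi,z)$. Define
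$$Q_\sigma(y,\xi):=\inf\big\{q(\xi,z):z\in Z(\xi),\ \operatorname{cong}(K_yp(\xi,z))\le\sigma\big\},$$
$$Q^*(\xi):=\inf\big\{q(\xi,z):z\in Z(\xi),\ \operatorname{opt}(p(\xi,z))\le1\big\}.$$
Every switching policy that respects the ratings costs at least $Q^*(\xi)$. This includes policies which switch lines on, off or continuously after observing $\xi$.

**Corollary 15.** *Let $y$ be the setting of Theorem 12 or 13, and $\rho:=\rho(y)$. Consider any distribution of $\xi$ and any monotone risk functional $\mathcal R$ for which the expressions below are defined. Then*
$$\mathcal R\big(Q_\rho(y,\xi)\big)\le\mathcal R\big(Q^*(\xi)\big).$$
*If $\mathcal R$ is also positively homogeneous, then the objective of (1) at $y$ is at most $\rho\,\mathcal R\big(\operatorname{opt}(p(\xi))\big)$. In particular, $y$ solves (1) within the factor $\rho$.*

*Proof.* By Definition 1, $Q_\rho(y,\xi)\le Q^*(\xi)$ and $\operatorname{cong}(K_yp(\xi))\le\rho\operatorname{opt}(p(\xi))$ hold for every $\xi$. □

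The first statement compares costs after enlarging the ratings by the factor $\rho$. It needs no convexity or continuity of the dispatch problem.

### 5.2 The AC equations

Suppose that the complex admittance of line $e$ is $y_eb_e\,\mathrm e^{-j\alpha}$, with a common angle $\alpha$ and no transformers. At any AC operating point, the line currents equal $Ax$ for every complex flow $x$ with the same bus currents. Indeed, both the real and the imaginary part of the line currents are Kirchhoff flows. The proof of Lemma 2 applies to complex $x$, so the line currents are within the factor $\rho(y)$ of the best routing of these bus currents. For constant power loads, the bus currents themselves depend on $y$.

For the lossless equations with unit voltage magnitudes, the ratio also guarantees solvability.

**Proposition 16.** *Put $c:=yb$, $\rho:=\rho(y)$ and $\sigma:=\operatorname{opt}(p)$. Assume that $2\rho\sigma u_e\le c_e/\sqrt{2\rho+2}$ for all lines. Then there are angles $\theta$ such that $x_e:=c_e\sin\nabla\theta(e)$ is a flow for $p$ with $\operatorname{cong}(x)\le2\rho\sigma$.*

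*Proof.* On the box $|x|\le2\rho\sigma u$ define $N(x)_e:=c_e\arcsin(x_e/c_e)-x_e$. Then
$$|N(x)_e|\le|x_e|^3/c_e^2\le\rho\sigma u_e/(\rho+1).$$
By Lemma 2, the continuous map $x\mapsto K_yp+(A-I)N(x)$ sends the box into itself, so it has a fixed point $x$. This is a flow for $p$, because $\nabla^\top(A-I)=0$. Moreover $x+N(x)=K_yp+AN(x)$ has the form $c\nabla\theta$. Hence $\arcsin(x_e/c_e)=\nabla\theta(e)$. □

## 6 Summary

### 6.1 Are scenarios needed for continuous switching?

For thermal limits in the DC model, and up to a polylogarithmic factor, they are not needed in planar networks or in networks of bounded treewidth. One setting, computed in polynomial time from the network alone, competes with full flow control in every scenario. The guarantee is a worst-case bound. It does not predict the small savings measured in [14] under ordinary operating conditions.

### 6.2 What remains open

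We do not obtain a polynomial time algorithm with a polylogarithmic ratio for all networks. For planar networks, the exponent 6 leaves a gap to the optimal order $\log m$, and the dependence on $\eta$ lies between $\eta^{-1/2}$ and $\eta^{-1}$. Reducing admittances can widen angle differences. Limits on angles and voltages, as well as different $R/X$-ratios, are not covered.

## References

[1] I. Abraham, A. Filtser, A. Gupta, and O. Neiman. Metric embedding via shortest path decompositions. *SIAM Journal on Computing*, 51, 2022.

[2] I. Abraham and C. Gavoille. Object location using path separators. In *PODC*, 2006.

[3] Y. Bartal and S. Leonardi. On-line routing in all-optical networks. *Theoretical Computer Science*, 221, 1999.

[4] P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In *STOC*, 2011.

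[5] C. Florescu, R. Kyng, M. Probst Gutenberg, and S. Sachdeva. Optimal electrical oblivious routing on expanders. arXiv:2406.07252, 2024.

[6] V. Frolov, S. Backhaus, and M. Chertkov. Reinforcing power grid transmission with FACTS devices. arXiv:1307.1940, 2013.

[7] G. Goranci, M. Henzinger, H. Räcke, S. Sachdeva, and A. R. Sricharan. Electrical flows for polylogarithmic competitive oblivious routing. In *ITCS*, 2024. arXiv:2303.02491.

[8] G. Goranci, M. Henzinger, H. Räcke, and A. R. Sricharan. Single electrical routing is an optimal oblivious routing. arXiv:2612.36280, 2026.

[9] E. Haag, Y. Chen, G. Venkataramanan, and M. K. Singh. Assessing power flow controllability via variable line reactance. arXiv:2511.15685, 2025.

[10] J. Kelner and P. Maymounkov. Electric routing and concurrent flow cutting. *Theoretical Computer Science*, 412, 2011.

[11] K. Lehmann, A. Grastien, and P. Van Hentenryck. The complexity of switching and FACTS maximum-potential-flow problems. arXiv:1507.04820, 2015.

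[12] R. J. Lipton and R. E. Tarjan. A separator theorem for planar graphs. *SIAM Journal on Applied Mathematics*, 36, 1979.

[13] B. M. Maggs, F. Meyer auf der Heide, B. Vöcking, and M. Westermann. Exploiting locality for data management in systems of limited bandwidth. In *FOCS*, 1997.

[14] A. Pichler and A. Tomasgard. Nonlinear stochastic programming — with a case study in continuous switching. *European Journal of Operational Research*, 252, 2016.

[15] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *STOC*, 2008.

[16] A. Schild, S. Rao, and N. Srivastava. Localization of electrical flows. In *SODA*, 2018.

[17] M. Thorup. Compact oracles for reachability and approximate distances in planar digraphs. *Journal of the ACM*, 51, 2004.

[18] J. C. Villumsen and A. B. Philpott. Investment in electricity networks with transmission switching. *European Journal of Operational Research*, 222:377–385, 2012.

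## A Appendix

The following lemma bounds an oscillation by a sum of squares over fixed pairs. It is the dyadic argument from the Rademacher–Menshov inequality.

**Lemma 17.** *Let $T$ be a tree with at most $m$ edges and total length $|T|$, and let $\ell\ge\log_2(2m)$. There is a list $\mathcal P$ of pairs of vertices with $\sum_{(v,v')\in\mathcal P}\operatorname{dist}_T(v,v')\le4\ell|T|$ such that every function $\varphi$ on the vertices satisfies*
$$(\max\varphi-\min\varphi)^2\le8\ell\sum_{(v,v')\in\mathcal P}\big(\varphi(v)-\varphi(v')\big)^2 .$$

*Proof.* For a single vertex take the empty list. Otherwise let $v_0,\dots,v_N$, with $N\le2m$, be a closed walk that traverses every edge twice. Let $\mathcal P$ consist of the pairs $(v_{j2^k},v_{(j+1)2^k})$ with $j,k\ge0$ and $(j+1)2^k\le N$.

At most $\ell+1\le2\ell$ values of $k$ occur. For each of them the distances sum to at most $2|T|$, which proves the first bound.

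The binary expansion of $i$ connects $v_0$ to $v_i$ by at most one pair for each $k$. By the Cauchy–Schwarz inequality,
$$\big(\varphi(v_i)-\varphi(v_0)\big)^2\le2\ell\sum_{(v,v')\in\mathcal P}\big(\varphi(v)-\varphi(v')\big)^2 .$$
The oscillation is at most $2\max_i|\varphi(v_i)-\varphi(v_0)|$, and the second bound follows. □
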